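# Scale invariant estimators are minimax up to a constant in convex linear inverse problems with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear estimators can be very far from optimal in linear inverse problems. We prove that the weaker requirement of scale invariance, $\hat x(ky)=k\hat x(y)$, costs at most a constant factor. For white Gaussian noise, every measurement matrix, every closed convex set of objects containing $0$ and every norm on the error, some scale invariant estimator attains the minimax risk up to an absolute constant. It needs only the ratio of the size of the set to the noise level, while the benchmark knows both. For a Euclidean norm it can also be taken Lipschitz. The result extends to $\alpha$-convex sets and to Gaussian noise with $r$ unknown variance components, with a constant depending only on $\alpha$ and $r$. It fails for general star-shaped sets, it fails for general log-concave noise, and the constant cannot be bounded uniformly in $r$. For compact sets, quadratic cost and white noise, a Bayesian estimator built on a scale invariant family of priors is minimax up to a constant. The proofs are existence proofs and the constants are large.

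## 1. Introduction

Image restoration, tomography and Fourier synthesis all lead, after discretization, to the model
$$y=Ax+b,\qquad x\in\mathbb R^n,\quad y\in\mathbb R^m, \tag{1}$$
where $A$ is a known matrix and $b$ is noise. We assume nothing about $A$. Prior knowledge says that $x$ lies in a set $K$, for example:

- positive images of bounded total flux;
- images of bounded total variation, or with an entropy constraint;
- nearly black objects, described by a bound on $\sum_j|x_j|^\alpha$ with $\alpha\le1$.

Mohammad-Djafari and Idier [1] argued that linearity asks too much of an estimator, and that the part worth keeping is *scale invariance*:
$$\hat x(ky)=k\,\hat x(y)\qquad\text{for all }k>0. \tag{2}$$
They described exponential families of priors that lead to this property, and Markov priors are treated in [2, 3]. The square-root Lasso [4] and bias-free neural networks [5] also satisfy (2). These works show how to obtain scale invariance. Our question is what it costs.

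We require (2) of the whole procedure, with no retuning by the user. Such a procedure cannot exploit the value of the noise level. It cannot compare a coefficient with a known threshold, or subtract the known noise energy from $|y|^2$. The cost is known to be small in several situations:

- For one linear functional on a convex set, affine estimators are within a factor $1.25$ of the minimax quadratic risk (Donoho [6]).
- Linear estimators are within a constant for diagonal problems on orthosymmetric quadratically convex sets [7]. They are within logarithmic factors when $K$ and the dual unit ball are spectratopes (Juditsky and Nemirovski [8]).
- Without noise, homogeneous algorithms are optimal within a factor $2$ on convex balanced sets (Krieg and Kritzer [9]).

In addition, for $A=I$, Euclidean loss and bounded convex $K$, Neykov [10] gives a rate-optimal estimator that uses $K$ but not the noise level.

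We prove that with white Gaussian noise the cost is at most an absolute constant, for all matrices, all closed convex sets containing $0$ and all norms. To our knowledge this was not known, even for Euclidean loss.

The proof never computes the minimax risk. It rests on an alternative. If the noise variance can be estimated accurately, we estimate it. If it cannot, then objects from $K$ can imitate noise, and we use them to build a random dither that compensates for the error in the variance, whatever that error is. Imitating noise by signal is a classical way to prove lower bounds (see [11]). Here it produces an estimator.

Section 2 sets up the problem. Section 3 gives the main theorem and its limits, and Section 4 gives its Bayesian form. The dither is constructed in Appendix A, and Appendix B contains a counterexample.

## 2. General minimax approach

We write $|\cdot|$ for the Euclidean norm. The letter $g$, with or without indices, denotes a standard Gaussian vector in $\mathbb R^m$. A problem is specified by $A$ and three further items.

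- **The objects.** The set $K\subset\mathbb R^n$ is nonempty, closed and *$\alpha$-convex* for some $0<\alpha\le1$. This means that $ax+a'x'\in K$ whenever $x,x'\in K$, $a,a'\ge0$ and $a^\alpha+a'^\alpha\le1$. By induction,
$$\sum_ta_tx_t\in\Big(\sum_ta_t^\alpha\Big)^{1/\alpha}K\qquad(x_t\in K,\ a_t\ge0).\tag{3}$$
For $\alpha=1$ these are the closed convex sets containing $0$. No symmetry is required. The sets $\{\sum_j|x_j|^\alpha\le c\}$ are $\alpha$-convex, with or without a positivity constraint.

- **The noise.** It is centred Gaussian with covariance
$$Q(s)=\sum_{i=1}^rs_iQ_i,\qquad s_i\ge0,$$
where the known matrices $Q_i\succeq0$ satisfy $\sum_iQ_i=I$. White noise is the case $r=1$, $s=\sigma^2$. Larger $r$ covers, for example, several sensors with different noise levels.

- **The cost.** The error is measured by any seminorm $\|\cdot\|$ on $\mathbb R^n$. We call it *Euclidean* if $\|x\|=|Bx|$ for some matrix $B$. Estimators may be taken with values in a fixed complement $F$ of its null space, on which it is a norm.

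We take the reference noise level as the unit of measurement. The benchmark is
$$R=\inf_\delta\ \sup_{x\in K}\ \mathbb E\,\|\delta(Ax+g)-x\|,$$
where the infimum runs over all measurable estimators. By rescaling, the minimax risk on $kK$ with known noise covariance $k^2I$ equals $kR$.

We assume $0<R<\infty$. If $R=0$, then $\|x\|=0$ on $K$, since the laws of the data at $x$ and at $0$ overlap, and the zero estimator suffices.

Linear estimators do not approach $R$ in general. Take $A=I$, Euclidean loss, and the $\ell_1$ ball of radius $\sqrt m$. Their maximal root mean squared error is at least $\sqrt{m/2}$, while $R=O((m\ln m)^{1/4})$ [12, §1.1].

We use three standard facts.

**(F1)** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\mathbb P(f(g)>\mathbb Ef(g)+\sqrt2\,t)\le e^{-t^2}$ for $t\ge0$ [13].

**(F2)** If $\Sigma\succeq M^2I$, then $\mathcal N(z,\Sigma)$ and $\mathcal N(0,\Sigma)$ are within $|z|/M$ in total variation.

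**(F3)** Let $\Theta\subset\mathbb R^n\times[1,2]^r$ be a set of pairs $(x,s)$. Suppose that for every finitely supported prior on $\Theta$, some randomized estimator has average probability at most $\eta$ of an error larger than $\rho$. Then one randomized estimator has this probability at most $\eta$ at every point of $\Theta$.

Fact (F3) is the Wald–Le Cam minimax theorem [14]. It applies because the model is dominated and the loss is lower semicontinuous on the one-point compactification of $F$, with value $1$ at infinity.

## 3. Scale invariant estimators

**Theorem 1.** *There is a constant $C=C(\alpha,r)$ with the following property. For every problem as in Section 2, there is a Borel estimator $\hat x$ satisfying (2) such that*
$$\mathbb P\big(\|\hat x(y)-x\|>C(1+t)\,kR\big)\le e^{-t^2}\tag{4}$$
*for all $k>0$, $x\in kK$, $s\in[0,k^2]^r$ and $t\ge0$. If the seminorm is Euclidean, $\hat x$ can be chosen so that also*
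$$\|\hat x(y)-\hat x(y')\|\le CR\,|y-y'|\qquad\text{for all }y,y'.$$

In particular, the root mean squared error is at most $2CkR$. One estimator, which knows neither $k$ nor $s$, is thus within a constant of the best estimator tuned to each scale. It does depend on $K$ as measured in units of the noise, so a signal-to-noise ratio remains as a hyperparameter.

The main step is the following statement, proved in Appendix A.

**Proposition 2.** *For each $\eta\in(0,1)$ there is a constant $C'=C'(\alpha,r,\eta)$ and a randomized estimator $\delta$ such that*
$$\mathbb P(\|\delta(y)-x\|>C'R)\le\eta\qquad\text{for all }x\in K,\ s\in[1,2]^r.$$

**Proof of Theorem 1.** Take $\delta$ from Proposition 2 with $\eta=1/4$, and put $\rho=C'R$. We turn $\delta$ into a homogeneous criterion by smoothing it, as in [15], and comparing scales, in the spirit of Lepski's method [16]. Define
$$S(u,y)=\mathbb P\big(\|\delta(y+g)-u\|\le\rho\big),\qquad \psi(u,y)=\big(\tfrac23-S(u,y)\big)_+,$$
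$$J(u,y)=\sup_{k>0}\int_k^{2k}\psi(u/\kappa,\,y/\kappa)\,d\kappa\ \in[0,\infty].$$
The function $S$ is upper semicontinuous in $u$ and, by (F2), 1-Lipschitz in $y$. We claim:

- (a) $J(ku,ky)=kJ(u,y)$ for $k>0$;
- (b) $J(u,y)\le J(u,y')+|y-y'|$;
- (c) $\|u-u'\|\le12\rho\,\big(J(u,y)+J(u',y)\big)$;
- (d) $\mathbb EJ(x,Ax+b)\le4$ for $x\in K$ and $s\in[0,1]^r$.

Property (a) is a change of variables, and (b) follows from $\int_k^{2k}d\kappa/\kappa<1$.

For (c), let $k<\|u-u'\|/(4\rho)$. For $\kappa\in[k,2k]$, the balls of radius $\rho$ around $u/\kappa$ and $u'/\kappa$ are disjoint. The two values of $S$ then sum to at most $1$, so the two values of $\psi$ sum to at least $1/3$. Hence $J(u,y)+J(u',y)\ge k/3$, which gives (c).

For (d), let $y=Ax+b$ and $\kappa\ge1$. Then $x/\kappa\in K$, and the noise in $y/\kappa+g$ has variance components $1+s_i/\kappa^2\in[1,2]$. So $S_\kappa=S(x/\kappa,y/\kappa)$ has mean at least $3/4$. By (F1), its variance is at most $\kappa^{-2}$. Since $(z-\frac1{12})_+\le3z^2$, we get $\mathbb E(\frac23-S_\kappa)_+\le3\kappa^{-2}$. Bounding the supremum in $J$ by the integral over $(0,\infty)$ gives
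$$\mathbb EJ(x,y)\le\tfrac23+\int_1^\infty3\kappa^{-2}d\kappa<4 .$$

By (b), (d) and (F1), for the same $x$ and $s$,
$$\mathbb P\big(J(x,y)>4+\sqrt2\,t\big)\le e^{-t^2}.\tag{5}$$

*General seminorm.* By (d) and (a), $J(0,0)=0$, so $J(0,y)\le|y|$. By Fatou's lemma and (b), $J$ is lower semicontinuous. By (c), its sublevel sets in $u\in F$ are bounded. So the minimizers of $J(\cdot,y)$ on $F$ form a nonempty compact set. These sets have a closed graph, because the minimum value is Lipschitz in $y$.

Let $\hat x(y)$ be the lexicographically smallest minimizer. It is Borel, and it satisfies (2) by (a). By (c),
$$\|\hat x(y)-x\|\le24\rho\,J(x,y).$$
With (5) this proves (4) for $k=1$ and $C=96C'$. The other values of $k$ follow from (2).

*Euclidean seminorm.* Let $P$ be the set of pairs $p=(u,y)\in F\times\mathbb R^m$ with $J(p)<\infty$. Send $p$ to the point $\iota(p)=(y,J(p)e_p)$ of the Hilbert space $\mathbb R^m\oplus\ell^2(P)$, where $(e_p)$ is the canonical basis. For $p\ne p'$, (b) and (c) give
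$$\|u-u'\|\le12\rho\big(J(p)+J(p')+|y-y'|\big)\le21\rho\,|\iota(p)-\iota(p')|.$$
By Kirszbraun's theorem, the map $\iota(p)\mapsto u$ extends to the whole Hilbert space with the same Lipschitz constant. Restrict the extension to $\mathbb R^m$. We obtain a $21\rho$-Lipschitz map $f:\mathbb R^m\to F$ with
$$\|f(y)-u\|\le21\rho\,J(u,y)\qquad\text{for all }u,y.\tag{6}$$
The $21\rho$-Lipschitz maps satisfying (6) form a convex set. They all vanish at $0$, so this set is compact for locally uniform convergence. By (a), it is preserved by the commuting continuous linear maps $f\mapsto k^{-1}f(k\,\cdot)$. The Markov–Kakutani theorem provides a common fixed point $\hat x$. It satisfies (2), and (4) follows from (5) and (6). ∎

The following cases show that the hypotheses cannot simply be dropped.

**Star-shaped sets.** Let $K=\{(\theta,|\theta|):\theta\in\mathbb R^m\}$, which is a closed cone. We observe $y=\theta+g$ and estimate the last coordinate. The estimator $(|y|^2-m)_+^{1/2}$ has error at most
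$$\big||g|^2-m\big|^{1/2}+2|\langle\theta,g\rangle|/|\theta|,$$
with the last term absent if $\theta=0$. Hence $R\le(2m)^{1/4}+2$.

Now let $\delta$ be scale invariant with maximal expected error $\varepsilon$. Taking $\theta=0$ gives $\mathbb E|\delta(g)|\le\varepsilon$. Taking $\theta$ standard Gaussian gives
$$\mathbb E|\theta|\le\varepsilon+\mathbb E|\delta(\sqrt2g)|\le3\varepsilon.$$
So scale invariance loses a factor of order at least $m^{1/4}$. This is the familiar effect of an unknown variance on the estimation of a norm [11].

**Log-concave noise.** Let $x\in K=\mathbb R$ and $y_i=x+\sigma(e_i-1)$, where the $e_i$ are independent standard exponentials. For $\sigma=1$, the estimator $\min_iy_i+1$ has expected error $1/m$.

A scale invariant estimator with maximal expected error $\varepsilon$ at $\sigma=1$ has expected error at most $\sigma\varepsilon$ at level $\sigma$. Compare $(x,\sigma)=(1,1)$ with $(1+\gamma,1+\gamma)$, where $\gamma=m^{-1/2}$. The Kullback–Leibler divergence is at most $m\gamma^2/2=1/2$, so the total variation distance is at most $1/2$. Therefore $(2+\gamma)\varepsilon\ge\gamma/2$, and the loss is a factor of at least $\sqrt m/6$.

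**Many noise variances.** Appendix B shows that $C(1,r)$ must be unbounded in $r$, even for an $\ell_1$ ball and a Euclidean norm. So Theorem 1 does not come from some estimator that is near-minimax under all Gaussian noises of covariance at most $I$. In general no such estimator exists.

## 4. Proposed Bayesian method

In this section $K$ is compact, the noise is white and the seminorm is Euclidean. A near-minimax estimator can then be found within the Bayesian framework of [1], in three steps.

- Choose a probability law $\pi$ on $K$.
- At scale $k$, let $x=k\xi$ with $\xi\sim\pi$, and let the noise level be $k$. Give $k$ the invariant measure $dk/k$.
- Minimize the posterior mean of the dimensionless cost $\|\hat x-x\|^2/k^2$.

The result is $\hat x_\pi(0)=0$ and, for $y\neq0$,
$$\hat x_\pi(y)=\frac{\int_0^\infty\!\int_K \xi\,k^{-m-2}\,e^{-|y-kA\xi|^2/2k^2}\,\pi(d\xi)\,dk}{\int_0^\infty\!\int_K k^{-m-3}\,e^{-|y-kA\xi|^2/2k^2}\,\pi(d\xi)\,dk}.\tag{7}$$
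A change of variable shows that $\hat x_\pi$ satisfies (2).

**Theorem 3.** *Under the assumptions of this section, let $C=C(\alpha,1)$.*

1. *For every $\pi$, the mean squared error of $\hat x_\pi$ at noise level $1$, averaged over $\pi$, is at most $4C^2R^2$.*
2. *There is a law $\pi^*$ such that, for all $\sigma>0$ and $x\in\sigma K$,*
$$\mathbb E\|\hat x_{\pi^*}(Ax+\sigma g)-x\|^2\le4C^2\sigma^2R^2.$$

**Proof.** Put $\mathcal R(x,\delta)=\mathbb E\|\delta(Ax+g)-x\|^2$. For scale invariant $\delta$, polar coordinates show that $\int\mathcal R(x,\delta)\,\pi(dx)$ is a constant multiple of
$$\int_{|\omega|=1}\int_0^\infty\!\int_K\|t\delta(\omega)-\xi\|^2\,t^{m-1}e^{-|t\omega-A\xi|^2/2}\,\pi(d\xi)\,dt\,d\omega .$$
Minimizing this quadratic for each $\omega$ and putting $t=1/k$ gives (7). So $\hat x_\pi$ has the least average risk $\mathcal B(\pi)$ among scale invariant estimators. Theorem 1 gives $\mathcal B(\pi)\le4C^2R^2$, which is the first claim.

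The second claim follows by the usual least favourable prior argument. Each $\hat x_{\pi'}$ is bounded on the unit sphere, so $\mathcal R(\cdot,\hat x_{\pi'})$ is continuous on $K$. Hence
$$\mathcal B(\pi)=\min_{\pi'}\int\mathcal R(x,\hat x_{\pi'})\,\pi(dx)$$
is weakly upper semicontinuous and has a maximizer $\pi^*$.

Fix $x\in K$, and let $\pi_\varepsilon$ give weight $1-\varepsilon$ to $\pi^*$ and weight $\varepsilon$ to the point $x$. Then
$$\mathcal B(\pi^*)\ge\mathcal B(\pi_\varepsilon)\ge(1-\varepsilon)\mathcal B(\pi^*)+\varepsilon\,\mathcal R(x,\hat x_{\pi_\varepsilon}).$$
As $\varepsilon\to0$, $\hat x_{\pi_\varepsilon}\to\hat x_{\pi^*}$ pointwise. Fatou's lemma gives $\mathcal R(x,\hat x_{\pi^*})\le\mathcal B(\pi^*)$, and (2) extends the bound to every $\sigma$. ∎

## 5. Conclusions

Under white Gaussian noise and convex constraints, linearity can increase the minimax risk by an unbounded factor, while scale invariance increases it by at most an absolute constant. For compact sets and quadratic cost, nothing further is lost by using scale invariant Bayesian estimators.

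Our constant has no practical value: the proof gives about $10^{10}$ for convex $K$ and white noise. The best constant, its growth with $r$, and efficient constructions remain open.

## Appendix A: Unknown noise variances

We prove Proposition 2 by releasing the variances one at a time. Put
$$\Theta_j=K\times[1,2]^j\times\{2\}^{r-j}.$$
We show by induction on $j$ that for each $\eta\in(0,1)$ there is a randomized estimator $\delta_j$ whose error exceeds $C_j(\eta)R$ with probability at most $\eta$ on $\Theta_j$. Here $C_j(\eta)$ depends only on $\alpha$, $j$ and $\eta$.

For $j=0$, take an estimator with maximal risk at most $2R$ and rescale it by $\sqrt2$. Markov's inequality gives $C_0(\eta)=3/\eta$.

Let $j\ge1$. By (F3), it suffices to treat a finitely supported prior $\Pi$ on $\Theta_j$, with constants independent of $\Pi$.

Draw $(x,s)\sim\Pi$ and $y=Ax+Q(s)^{1/2}g$. Given $y$, draw $(x',s')$ independently from the posterior, and define $g'$ by $y=Ax'+Q(s')^{1/2}g'$. The triples $(x,s,g)$ and $(x',s',g')$ are exchangeable. In particular $\Delta=s'_j-s_j$ is symmetric.

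Let $q\in[0,1]$ be the least number with
$$\mathbb P(|\Delta|>q)\le\eta/2.\tag{A.1}$$
Thus a posterior draw estimates $s_j$ to within $q$. If $q>0$, minimality and symmetry show that the event $\mathcal E=\{\Delta\ge q\}$ has probability at least $\eta/4$.

A *reading* of a random vector $Y$ is a decomposition, on a possibly enlarged probability space,
$$Y=AX+Q(V)^{1/2}G+Z,$$
where $G$ is standard Gaussian and independent of $(X,V)$. We think of $X$ as the object, $V$ as the vector of noise variances, and $Z$ as a small defect.

**Lemma A.1 (one vector, two readings).** *Let $q>0$ and $h=q/3$. There is a random vector $Y$ with two readings $(X^\pm,V^\pm,G^\pm,Z^\pm)$ such that $X^\pm$ takes finitely many values in $K$, $\mathbb E|Z^\pm|\le8/\sqrt\eta$, and*
$$h\le\pm(V_j^\pm-2)\le5h,\qquad V_i^\pm\in[1,2]\ \ (i<j),\qquad V_i^\pm=2\ \ (i>j).$$

**Proof.** On $\mathcal E$, let $d\ge0$ be the integer with $2^dq\le\Delta<2^{d+1}q$, and put $H=2^dh$. Let $c$ be the multiple of $H$ with $c-s_j\in[H,2H)$. Since $3H\le\Delta<6H$, we have $s'_j-c\in(H,5H)$. In particular $1<c<2$.

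Given $(s,d)$, the number $c$ is determined. Given $(s',d)$, it has at most four possible values.

Define $u\in[0,2]^r$ by $u_j=2-2^{-d}c$ and $u_i=2-2^{1-d}$ for $i\ne j$. Work conditionally on $\mathcal E$. With $g_0$ independent of everything else, set
$$Y=2^{-d/2}y+Q(u)^{1/2}g_0,$$
$$(X^-,V^-)=(2^{-d/2}x,\ 2^{-d}s+u),\qquad (X^+,V^+)=(2^{-d/2}x',\ 2^{-d}s'+u).$$
These have the required ranges. It remains to control how much the conditioning distorts the noise.

For the minus reading, consider the finitely valued label $\ell=(x,s,d,c)$. Let $p_\ell$ be the conditional probability, given $(x,s)$, that $\mathcal E$ occurs with these values of $d$ and $c$. Given $\mathcal E$ and $\ell$, the vector $g$ is a standard Gaussian conditioned on an event of probability $p_\ell$.

By (F1) and Cauchy–Schwarz, this conditioning changes the mean of any 1-Lipschitz function by at most $p_\ell^{-1/2}$. Kantorovich–Rubinstein duality therefore gives a coupling $g=\tilde g+\zeta$ in which $\tilde g$ is standard Gaussian given $\ell$, and $\mathbb E(|\zeta|\mid\ell)\le p_\ell^{-1/2}$. We choose it independently of $g_0$.

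Put $Z^-=2^{-d/2}Q(s)^{1/2}\zeta$. Given $\ell$, the vector $Y-AX^--Z^-$ has law $\mathcal N(0,Q(V^-))$, so we have a reading. Summing over the labels with $p_\ell>0$ and using Cauchy–Schwarz,
$$\mathbb E|Z^-|\le\frac{\sqrt2}{\mathbb P(\mathcal E)}\sum_\ell\Pi(x,s)\,2^{-d/2}p_\ell^{1/2}
\le\frac{\sqrt2}{\mathbb P(\mathcal E)^{1/2}}\Big(\sum_\ell\Pi(x,s)\,2^{-d}\Big)^{1/2}.$$
There are at most four values of $c$ for each $(x,s,d)$, so the last sum is at most $8$. Hence $\mathbb E|Z^-|\le4\,\mathbb P(\mathcal E)^{-1/2}\le8/\sqrt\eta$.

The same argument with $g'$ and the label $(x',s',d,c)$ gives the plus reading. ∎

Put $a_t=(5/6)^{t/2}$ for $t\ge0$, and $\Lambda=(\sum_ta_t^\alpha)^{1/\alpha}$. Note that $\sum_ta_t^2=6$ and $\sum_ta_t<12$.

**Lemma A.2 (the dither).** *There is one random vector $D$ which, for every $v\in[-2q,2q]$, has a reading with $X\in\Lambda K$, $\mathbb E|Z|\le96/\sqrt\eta$, and*
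$$V_j=12-v,\qquad V_i\in[6,12]\ \ (i<j),\qquad V_i=12\ \ (i>j).$$

**Proof.** If $q=0$, take $D=\sqrt{12}\,g$. Otherwise let $D=\sum_ta_tY_t$, where the $Y_t$ are independent copies of the vector of Lemma A.1, each with its two readings.

Given $v$, choose the readings one after another. Start from $e_0=v$. Use the minus reading of $Y_t$ if $e_t\ge0$, and the plus reading otherwise. Call the chosen reading $(X_t,V_t,G_t,Z_t)$, and set
$$e_{t+1}=e_t+a_t^2\big((V_t)_j-2\big).$$
This step moves toward $0$, possibly overshooting, and its length lies between $ha_t^2$ and $5ha_t^2$. So $|e_t|\le6ha_t^2$ implies $|e_{t+1}|\le5ha_t^2=6ha_{t+1}^2$. Since $|e_0|\le2q=6h$, we conclude that $e_t\to0$.

Put
$$X=\sum_ta_tX_t,\qquad V=\sum_ta_t^2V_t,\qquad Z=\sum_ta_tZ_t.$$
Then $V_j=12-v$, and the other components of $V$ are as stated. By (3) and the closedness of $K$, $X\in\Lambda K$.

The choice at time $t$ depends only on the previously chosen $V_0,\dots,V_{t-1}$. So it is independent of the $t$-th copy, which gives $\mathbb E|Z|\le12\cdot8/\sqrt\eta$. For the same reason, the joint law of the chosen triples factorizes: the $G_t$ are independent standard Gaussians, independent of the whole sequence $(X_t,V_t)_t$. Given that sequence, $\sum_ta_tQ(V_t)^{1/2}G_t$ has law $\mathcal N(0,Q(V))$. This is the required reading. ∎

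The reading depends on $v$, but $D$ does not. We can therefore add $D$ to the data without knowing which error in the variance it has to correct.

**The estimator.** Put
$$\eta'=\frac\eta{36},\qquad M=\max\Big\{(1+2\Lambda^\alpha)^{1/\alpha},\ \frac{136}{\eta'\sqrt\eta}\Big\},\qquad\rho=M\,C_{j-1}(\eta')\,R.$$
Let $\delta^\circ(y)=M\delta_{j-1}(y/M)$, where $\delta_{j-1}$ has failure probability $\eta'$. The error of $\delta^\circ$ exceeds $\rho$ with probability at most $\eta'$ whenever the object lies in $MK$ and the variances lie in
$$[M^2,2M^2]^{j-1}\times\{2M^2\}^{r-j+1}.\tag{A.2}$$

Simulate two independent dithers $D_1,D_2$, and put $D_3=(D_1+D_2)/\sqrt2$. For a number $\hat s\in[1,2]$, define $w_j=2M^2-12-\hat s$ and $w_i=2M^2-14$ for $i\ne j$. All $w_i$ are at least $M^2$. With new independent Gaussians $g_1,g_2,g_3$, set
$$T_\nu=\delta^\circ\big(y+D_\nu+Q(w)^{1/2}g_\nu\big),\qquad T(\hat s)=\frac{T_1+T_2-\sqrt2\,T_3}{2-\sqrt2}.$$
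Querying an estimator at randomly shifted inputs recalls the self-correction of [17]. The coefficients here exploit the fact that objects scale linearly and variances quadratically.

Fix $(x,s)\in\Theta_j$ and a number $\hat s$ with $|s_j-\hat s|\le2q$. Read $D_1$ and $D_2$ independently by Lemma A.2, with $v=s_j-\hat s$. Then $D_3$ has a reading with
$$X_3=\frac{X_1+X_2}{\sqrt2},\qquad V_3=\frac{V_1+V_2}2,\qquad Z_3=\frac{Z_1+Z_2}{\sqrt2}.$$
For each $\nu\in\{1,2,3\}$, three things hold:

- $x+X_\nu\in MK$, by (3);
- $s+V_\nu+w$ lies in the set (A.2), its $j$-th component being exactly $2M^2$;
- $\mathbb E|Z_\nu|\le136/\sqrt\eta$.

Suppose $Z_\nu$ were deleted from the argument of $\delta^\circ$. Conditioning on $(X_\nu,V_\nu)$ would then give $\|T_\nu-x-X_\nu\|\le\rho$, except with probability $\eta'$. Now restore $Z_\nu$, and apply (F2) to $Q(w)^{1/2}g_\nu$ conditionally on everything else. This adds at most $\mathbb E|Z_\nu|/M\le\eta'$ to the failure probability.

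So all three bounds hold, except with probability $6\eta'$. Because $X_1+X_2-\sqrt2X_3=0$, the objects hidden in the dithers cancel, and
$$\mathbb P\big(\|T(\hat s)-x\|>6\rho\big)\le6\eta'.\tag{A.3}$$
Here we used $(2+\sqrt2)/(2-\sqrt2)<6$.

It remains to choose $\hat s$ from the data. Draw $s'$ from the posterior, and round $s'_j$ down to the grid $1+q\mathbb Z$. If $q=0$, do not round. The estimator returns $T(\hat s)$.

On the event $|\Delta|\le q$, the value $\hat s$ is one of at most three numbers determined by $s_j$, each within $2q$ of $s_j$. Apply (A.3) to each of these numbers and use (A.1). The $\Pi$-average probability of an error larger than $6\rho$ is at most
$$\eta/2+18\eta'=\eta.$$
By (F3), the induction step holds with $C_j(\eta)=6M\,C_{j-1}(\eta/36)$. The case $j=r$ is Proposition 2. ∎

## Appendix B: A growing number of variances

**Proposition 4.** *For every integer $L\ge2$ there is a problem in which $K$ is an $\ell_1$ ball, the norm is Euclidean, the $Q_i$ are coordinate projections and $R\le4$, with the following property. Every estimator has error at least $\sqrt{L/2}$, with probability at least $1/4$, for some $x\in K$ and $s\in[0,1]^r$.*

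With (4) at $t=2$, this gives $C(1,r)\ge\sqrt{L/2}/12$ for the number $r$ of variances in that problem.

**Proof.** Put $\tau=1/(16L^4)$. For every large $d$, there are $N=\lceil e^{\tau^2d}\rceil$ vectors $\theta_c\in\mathbb R^d$ such that:

- (i) $\big|\langle\theta_c,\theta_{c'}\rangle/(\tau^2d)-1_{c=c'}\big|\le5\tau$ for all $c,c'$;
- (ii) the mixture $N^{-1}\sum_c\mathcal N(\theta_c,(1-\tau^2)I)$ is within $1/(4L)$ of $\mathcal N(0,I)$ in total variation.

Indeed, draw them independently from $\mathcal N(0,\tau^2I)$. Each inequality in (i) fails with probability at most $2e^{-25\tau^2d/8}$, so a union bound applies.

For (ii), use the soft covering lemma [18]. It says that, for an i.i.d. random codebook whose rate exceeds the mutual information of the channel, the expected total variation distance between the output mixture and the product output law tends to $0$. Here the rate $\tau^2$ exceeds $-\frac12\ln(1-\tau^2)$.

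*The problem.* Take two identical trees, with roots at level $1$ and leaves at level $L$. A node at level $l<L$ has $\lceil e^{\tau^2d_l}\rceil$ children, which carry vectors $\theta_c\in\mathbb R^{d_l}$ as above. The dimensions $d_1,d_2,\dots$ are chosen successively, each very large.

Let $K$ be the unit $\ell_1$ ball of vectors indexed by the leaves. For a node $a$, let $\lambda_a$ and $\mu_a$ be the sums of the entries of $x$ and of their absolute values, respectively, over the leaves below $a$. Put $\|x\|^2=\sum_a\lambda_a^2$. Each node $a$ that is not a leaf has a block of data, with its own noise variance:
$$y_a=\sum_{c\text{ child of }a}\lambda_c\theta_c+b_a .$$

*Unknown variances.* Choose one of the two trees at random, and let $x$ be the indicator of a uniformly random leaf in it. Give the noise variance $1-\tau^2$ in the blocks of the ancestors of that leaf, and variance $1$ elsewhere.

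Apply (ii) from the leaf upward. This shows that, given the tree, $y$ is within $1/4$ of $\mathcal N(0,I)$ in total variation. So every guess of the tree is wrong with probability at least $1/4$. Indicators of leaves in different trees are at distance $\sqrt{2L}$, which gives the lower bound.

*Known unit variances.* For a node $a$ at level $l<L$, and for each child $c$ of $a$, put
$$W_a=\frac{|y_a|^2-d_l}{\tau^2d_l},\qquad\tilde\lambda_c=\frac{\langle y_a,\theta_c\rangle}{\tau^2d_l}.$$
By (i), these estimate $\sum_c\lambda_c^2$ and $\lambda_c$ with bias at most $5\tau$. Their variances tend to $0$ as $d_l\to\infty$, uniformly on $K$.

The number of nodes at level $l$ is fixed before $d_l$ is chosen. Also, at most $1/(2\sqrt\tau)$ nodes per level have $\mu_c\ge2\sqrt\tau$. So we can arrange that, with probability at least $1-1/L$, every $W_a$ has error at most $6\tau$, and so does every $\tilde\lambda_c$ with $\mu_c\ge2\sqrt\tau$. We work on this event.

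Select a node $a$ at one of the levels $2,\dots,L-1$ if $W_a>10\tau$. Estimate $\lambda_a$ by $\tilde\lambda_a$ at selected nodes, and by $0$ at all others. Call a node heavy if $\mu_a\ge1/L$, and light otherwise. The squared error has four parts.

- Roots and leaves contribute at most $2$.
- A selected node has $\sum_c\lambda_c^2\ge4\tau$, hence $\mu_a\ge2\sqrt\tau$. Selected nodes contribute at most $36\tau^2L/(2\sqrt\tau)\le1$.
- Unselected light nodes contribute at most $1/L$ per level, hence at most $1$.
- A remaining node is heavy and has $\sum_c\lambda_c^2\le16\tau$, so each of its children has $|\lambda_c|\le L^{-2}$. There are at most $L^2$ heavy nodes in all, and the light children of heavy nodes have disjoint sets of leaves. Hence $\sum|\lambda_a|\le1+1$ over the remaining nodes, and they contribute at most $2$.

The total is at most $6$. Finally, project the estimate onto the convex set $\{(\lambda_a)_a:x\in K\}$, whose diameter is at most $2\sqrt L$. This gives $R\le\sqrt6+2/\sqrt L\le4$. ∎
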